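# Limits of QAOA Training under a Matérn Prior: An Iterated-Logarithm Law and Tight Quantum Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. model the objective of the depth-$p$ Quantum Approximate Optimization Algorithm (QAOA) as a sample of a Matérn Gaussian process. For $n$ qubits, they obtain constant optimization error in ${\rm poly}(n)$ steps when $p\le\tilde O(\sqrt{\log n})$, and they ask for a lower bound. We prove lower bounds in this model for all optimizers, including quantum ones that query the angles in superposition, and we give matching algorithms. The smoothness $\nu$ and the length scale are fixed, $p\to\infty$, and only queries are counted.

First, the largest fraction of the maximum attainable with $T$ phase queries is $\min\{1,\sqrt{\log\log T/\log p}\}+o(1)$. A classical optimizer attains it. Second, suppose that each query dephases the angle register with probability $q$. Up to a factor $e^{O(p)}$, constant error then costs $\sqrt N+qN$ queries, where $N=(\log p/\log\log p)^{p/\nu}$. This second lower bound allows queries of unlimited precision. In particular, noiseless quantum training to constant error ends at depth $(2\nu+o(1))\log T/\log\log\log T$. These statements concern the prior, not any particular problem Hamiltonian.

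## I. Introduction

QAOA [2] prepares a state that depends on $2p$ angles and leaves their choice to an outer optimizer. Every query to the objective costs runs of the circuit, so the query budget limits the usable depth.

Song et al. [1] study this limit by treating the objective as a draw from a Gaussian process with Matérn covariance. Using the analysis of the upper confidence bound rule [3, 4], they obtain constant error after ${\rm poly}(n)$ steps at depth $\tilde O(\sqrt{\log n})$. Their depth for noisy circuits is no larger. They close by asking for a lower bound on the optimization error.

A lower bound for classical optimizers would answer this only in part. The objective is computed by a quantum circuit, so a quantum outer loop can query it on a superposition of angles [5]. We therefore ask: *in the model of Ref. [1], how well can any optimizer, classical or quantum, do at depth $p$ with $T$ queries?*

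We answer this for both relative and additive error. The table shows the consequences for a budget $T=n^a$. Here $a,\delta>0$ are fixed, $p\to\infty$, and $p_0=a\nu\log n/\log\log\log n$. Each entry holds with probability tending to one.

| Depth | Outcome under the Matérn prior |
|---|---|
| $p\le(1-\delta)p_0$ | A classical optimizer reaches constant error. |
| $(1+\delta)p_0\le p\le(2-\delta)p_0$ | A noiseless quantum optimizer reaches constant error, and no classical one does. |
| $p\ge(2+\delta)p_0$ | Every optimizer has error above $\sqrt{p/\log p}$. |
| $p=(\log n)^c$ with fixed $c\ge1$ | With phase queries, the best attainable fraction of the maximum is $1/\sqrt c+o(1)$. |

The two lower bounds need different tools. The first follows the Fourier transform of the optimizer's state with respect to the position of a planted peak. Its sharp constant comes from the range of exponents for which $|\omega|^{-t}$ is superharmonic. The second splits off a part of the Matérn field with exactly finite range, using constants that do not depend on the dimension.

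Sections II and III describe QAOA and the model. Section IV treats relative error, and Section V treats constant error and noise. Section VI compares the results with earlier work. Complete proofs are in the appendices.

## II. The QAOA Objective

Given a diagonal problem Hamiltonian $H_1$ and the mixer $H_2=\sum_i\sigma_i^x$, the objective is

$$f(\boldsymbol\theta)=\langle+|^{\otimes n}U(\boldsymbol\theta)^\dagger H_1U(\boldsymbol\theta)|+\rangle^{\otimes n},\qquad U(\boldsymbol\theta)=\prod_{j=1}^pe^{-i\theta_{j,2}H_2}e^{-i\theta_{j,1}H_1},$$

on $\mathcal D=[0,2\pi]^{2p}$. An optimizer that returns $\hat{\boldsymbol\theta}$ after $T$ queries has error $r_T=\max_{\mathcal D}f-f(\hat{\boldsymbol\theta})$.

## III. Optimizing QAOA in the Bayesian Model

### A. Gaussian Process

**Assumption 1** (the prior of Ref. [1]). The objective is a continuous centered Gaussian process on $\mathcal D$ with unit variance and Matérn covariance. Its smoothness $\nu>0$ and length scale $l_0>0$ are fixed. The optimizer knows this law and learns about $f$ only through queries.

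Ref. [1] uses this prior for both noiseless and noisy circuits. Its further assumptions on the circuit serve to supply a Lipschitz constant, and we do not impose them.

Write $D=2p$ and $\ell=\log D$. In the coordinates $x=\sqrt\nu\,\boldsymbol\theta/l_0$, the domain is $[0,L]^D$ with $L=2\pi\sqrt\nu/l_0$. The integral representation of the Bessel function gives the covariance

$$k(x-x')=\mathbb E\,e^{-s|x-x'|^2/2},\qquad 1/s\sim{\rm Gamma}(\nu,1).\tag{1}$$

We call $s$ the *scale*. Restricting (1) to disjoint ranges of $s$ splits $f$ into independent Gaussian fields.

### B. Optimizers and Queries

**Definition 1.** An optimizer has a workspace and an angle register. The basis states $|x\rangle$ of the angle register are indexed by a countable subset of the domain, fixed in advance. The optimizer alternates queries with operations independent of $f$, and finally measures the angle register to obtain $\hat x$.

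- A *phase query* applies $\sum_x|x\rangle\langle x|\otimes e^{if(x)A}$, where $A$ is a self-adjoint workspace operator with $\|A\|\le1$.
- A *local query* applies $\sum_x|x\rangle\langle x|\otimes U_{x,f}$, where the unitary $U_{x,f}$ depends measurably on $f$, and only through its germ at $x$.

Phase queries are the standard form of coherent access to a variational objective [5]. Local queries are more general: they can return $f(x)$, and any derivatives that exist, to any precision.

Ref. [1] uses classical evaluations with Gaussian noise of variance $1/4M$, where $M\ge1$ counts measurements. These are local queries. Remark 1 in Appendix C simulates them by phase queries.

Below, "whp" means with probability $1-o(1)$ as $p\to\infty$. We write $\Pr_f$ for the output distribution on a given objective $f$.

## IV. Main Results I: The Attainable Fraction of the Maximum

### A. Localization Property of Phase Queries

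We first bound how well an optimizer can locate a bump, even when it knows the rest of the objective. Let

$$\kappa(x)=\mathbb E\big[e^{-s|x|^2/2};\ s\ge1/\ell\big].$$

**Lemma 1.** Let $D$ be large, $T\ge D$, and $J=D/(96\ell^3\log T)\ge1$. Partition $[0,L]^D$ into cubes $Q$ of volume at most $D^{-D/2}$. For every function $f_0$, every $\lambda\in[0,D]$ and every optimizer with $T$ phase queries,

$$\sum_Q\int_Q\Pr\nolimits_{f_0+\lambda\kappa(\cdot-z)}(\hat x\in Q)\,dz\le C^DJ^{-D/2},$$

where $C$ depends only on $L$.

*Proof Sketch.* Regard the optimizer's state as a function of $z$. Locating $z$ requires this function to acquire high frequencies. We measure progress by a Fourier weight that grows almost like $|\omega|^{D/2}$ and is capped at $|\omega|^2=JD$. A Schur test shows that one query multiplies the weighted norm by at most $1+O(1/T)$. Details are in Appendix B. ∎

### B. Attainable Value at Every Depth

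**Theorem 1 (Informal).** Under Assumption 1, as $p\to\infty$, the largest ratio $f(\hat{\boldsymbol\theta})/\max f$ attainable whp with $T\ge3$ phase queries is

$$\min\Big\{1,\sqrt{\frac{\log\log T}{\log p}}\Big\}+o(1).$$

A classical optimizer that queries predetermined points attains it.

*Proof Sketch.* A Gaussian change of measure converts finding a high value into locating a planted bump. Lemma 1 then shows that an optimizer does essentially no better than the maximum over a fixed region of diameter $\sqrt{\log T}$. Conversely, polynomial regression learns $f$ on a region of almost that diameter. The formal statement and proof are in Appendix C. ∎

## V. Main Results II: Constant Error with Noiseless and Noisy Queries

**Definition 2.** Queries have *dephasing rate* $q\in[0,1]$ if the environment measures the angle register before each query, independently with probability $q$.

The case $q=0$ is fully coherent, and $q=1$ contains all classical optimizers. This noise acts on the outer loop. It is distinct from the Pauli noise on the QAOA qubits in Ref. [1].

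### A. Finite-Range Property of the Matérn Objective

Against queries of unlimited precision, a small change of $f$ is of no use. We need to resample $f$ in one place while leaving it exactly unchanged elsewhere.

**Lemma 2.** There are $b_0,c_0>0$, depending only on $\nu$, such that the following holds for large $D$ and $0<b\le b_0$. The field $f$ has the law of $g+h$, where $g$ and $h$ are independent, stationary, continuous centered Gaussian fields. The field $h$ has variance $c_0b^{2\nu}$ and nonnegative covariance. Each $h(x)$ is determined by the restriction of a white noise to positions within distance $b\sqrt D$ of $x$.

*Proof Sketch.* Average a compactly supported bump over rotations and dilations. The resulting spectral density lies below the Matérn density. Details are in Appendix D. ∎

### B. Effective Parameter Dimension

**Theorem 2 (Informal).** Under Assumption 1 and at dephasing rate $q$, the number of phase or local queries needed for constant error whp is, up to a factor $e^{O(p)}$,

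$$\sqrt N+qN,\qquad N=\Big(\frac{\log p}{\log\log p}\Big)^{p/\nu}.$$

Consequently, as $T\to\infty$, the largest depth trainable with $T$ queries is $(1+o(1))p_*$, where

$$p_*=\nu\,\frac{\log T+\log\min\{T,1/q\}}{\log\log\log T}.$$

*Proof Sketch.* Divide the domain into about $N$ blocks. Even given the field $g$ of Lemma 2, the winning block is nearly unpredictable. Resampling $h$ near one block and applying a hybrid argument gives the lower bound. For the upper bound, we show that $e^{O(p)}$ queries find a near-maximizer when they start in the winning block. We then search over blocks by amplitude amplification. The formal statement and proof are in Appendix E. ∎

## VI. Discussion

Earlier work approaches these questions from three directions.

1. **Bayesian regret.** Scarlett [12] proves nearly matching bounds in one dimension. Iwazaki [13] sharpens the analysis of Ref. [3] in fixed dimension, and notes that hidden constants can dominate when the dimension grows with $T$. Wüthrich, Schölkopf and Krause [14] treat large finite domains $\mathcal X$, where independent values permit the ratio $\sqrt{\log T/\log|\mathcal X|}$.
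2. **Worst-case kernel bandits.** The lower bounds of Refs. [15] use specially chosen functions of bounded kernel norm. They do not describe typical samples of the prior.
3. **Hardness of variational training.** NP-hardness and query lower bounds are known for other families of variational problems [16]. They do not address the prior of Ref. [1].

Plain grid search already reaches depth of order $\log T/\log\log T$ in this model, using the grid of Appendix A. Theorem 2 passes this depth and shows where improvement must stop. Theorem 1 gives the optimal relative error beyond that point. We know of no published matching quantum bounds for either problem.

Several tools come from elsewhere. Lemma 1 is a multiplicative adversary argument in the spirit of Špalek [6], and its power weights are those of Hardy and Stein–Weiss inequalities [7]. Finite-range decompositions are established tools [8]; the point of Lemma 2 is its dependence on $D$. The hybrid argument is due to Bennett et al. [9], and the trade-off $\sqrt N+qN$ for unstructured search is due to Rosmanis [10]. Further credits appear with the proofs.

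## VII. Conclusion

Under the Matérn prior, a polynomial budget achieves constant error up to depth of order $\log n/\log\log\log n$ and no further. Noiseless coherent queries double the leading constant. For relative error, coherent phase queries give no advantage to leading order.

We do not determine the factor $e^{O(p)}$ in Theorem 2, and we prove Theorem 1 for phase queries rather than all local queries. Our algorithms are efficient in queries, with no claim about running time. An optimizer that exploits the structure of an actual Hamiltonian is outside Assumption 1.

## Appendix A: Related Definitions and Estimates

### 1. Conventions

Throughout, $D$ is large and $\gamma=\sqrt{D/\ell}$, so that $\gamma\sqrt{D\ell}=D$. Positive constants $c,C$ may depend on $\nu$, $l_0$ and a fixed target error $\epsilon$, and may change from line to line.

Put $\alpha=\min\{\nu,1\}/2$. The Gamma law in (1) gives

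$$\Pr(s>S)\le CS^{-\nu},\qquad \Pr(s<1/t)\le Ce^{-t/2},$$

and also $\Pr(s>S)\ge cS^{-\nu}$ for $S\ge1$. It follows that

$$\mathbb E(f(x)-f(y))^2\le C|x-y|^{2\alpha},\qquad k(x)\le D^{-3}\ \text{ for }|x|\ge\ell^2.\tag{A1}$$

The first bound uses $1-e^{-u}\le u^\alpha$. The second uses $k(x)\le\Pr(s<1/|x|)+e^{-|x|/2}$. A ball of radius $r$ has volume at most $(5r/\sqrt D)^D$.

We use four standard facts about centered Gaussian processes [17].

- **Slepian.** With variances fixed, raising covariances raises the probability that all coordinates are at most $u$.
- **Sudakov–Fernique.** If $m$ variables have pairwise $L^2$ distance at least $\sqrt2\sigma$, their expected maximum is at least that of $m$ independent $N(0,\sigma^2)$ variables. It is therefore at least $\sigma\max\{\sqrt{2\log m}-C,\ c\sqrt{\log m}\}$.
- **Borell–TIS.** If all variances are at most $\sigma^2$, the supremum deviates from its mean by more than $t$ with probability at most $e^{-t^2/2\sigma^2}$ on each side.
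- **Dudley**, combined with Borell–TIS. Under the increment bound in (A1), the oscillation on a subset of $\mathbb R^D$ of diameter $r$ exceeds $Cr^\alpha(\sqrt D+t)$ with probability at most $e^{-t^2}$.

All partitions of $[0,L]^D$ below are dyadic, and hence nested. *Cells* are the largest dyadic cubes of diameter at most $\ell^{-2/\alpha}$. Their number is $\exp(D\ell/2+O(D\log\ell))$. The *grid* $\mathcal X$ consists of the centers of the largest dyadic cubes of diameter at most $D^{-1/\alpha}$, so $\log|\mathcal X|=O(D\ell)$.

A centered Gaussian process is *dominated* if, within each cell, its increments have $L^2$ norm at most a fixed constant times those of $f$. Let $F=\mathbb E\max f$.

### 2. Size of the Maximum

**Lemma 3.**

(a) A dominated process oscillates by at most $\gamma$ on every cell, except with probability $e^{-D\ell^2/2}$. If its variances are at most $\sigma^2$, then whp its absolute value is everywhere at most $\sigma\sqrt{D\ell+CD\log\ell}+\gamma$. This $C$ does not depend on the domination constant.

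(b) Whp $f$ oscillates by $o(1)$ on every grid cube.

(c) On a subcube of diameter $r\ge5\ell^2$, the expected maximum of $f$ is at least $\sqrt{2D\log(r/5\ell^2)}-C$.

(d) We have $F=\sqrt{D\ell}+O(\gamma\log\ell)$, and whp $|\max f-F|<\gamma/2$.

*Proof.* Apply the oscillation bound with $t=\sqrt D\,\ell$ and take a union bound. This gives oscillation $O(\sqrt D/\ell)$ on cells and $O(\ell/\sqrt D)$ on grid cubes. A union bound over one point per cell completes (a).

By volume, the subcube in (c) contains at least $(r/5\ell^2)^D$ points at mutual distance at least $\ell^2$. Apply (A1) and Sudakov–Fernique. Part (d) follows from (a), (c) with $r=L\sqrt D$, and Borell–TIS. ∎

### 3. Local Regression

An *observation* at $x$ is $f(x)$ plus independent $N(0,1)$ noise. The next proof uses the importance sampling method of Ref. [18].

**Lemma 4.** Let $B\subset\mathcal X$ have diameter at most $r$, let $d\ge1$ be an integer, and put $V=C(r^2/d)^\nu+e^{-d}$. There is a fixed list of

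$$O\Big(\tbinom{D+d}{d}(1+V^{-1})D\ell\Big)$$

points of $B$ whose observations leave posterior variance at most $4V$ everywhere on $B$.

*Proof.* Given $s$, let $\omega\sim N(0,sI)$. By (1), the map $f(x)\mapsto e^{i\omega\cdot x}$ extends to a real-linear $L^2$ isometry.

Put $S=d/(2e^3r^2)$. Discard the scales above $S$, and replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree below $d$ about a point of $B$. This yields a random polynomial whose mean squared distance from $f(x)$, for $x\in B$, is at most

$$\Pr(s>S)+\frac{(2dSr^2)^d}{(d!)^2}\le V.$$

Let $\phi_1,\dots,\phi_m$ be an orthonormal basis of the polynomials of degree below $d$, for the uniform measure on $B$. Then $m\le\binom{D+d}d$. Draw $T_0=\lceil2m/V\rceil$ points $x_i$ independently with density $\rho=m^{-1}\sum_j\phi_j^2$, and take observations $y_i$.

Given $f$, the average $T_0^{-1}\sum_iy_i\phi_j(x_i)/\rho(x_i)$ is an unbiased estimate of its $j$th coefficient. Since $\mathbb Ey_i^2=2$, the mean squared errors of these estimates sum to at most $2m/T_0\le V$. The fitted polynomial therefore has mean squared error at most $2V$, averaged over $B$.

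Some fixed choice of the points does equally well. For that choice, at least half the points of $B$ have posterior variance at most $4V$. Repeat on the remaining points, at most $1+\log_2|B|$ times in all. ∎

Phase queries can supply these observations. Whp $|f|\le D$ everywhere. In that case phase estimation gives $f(x)$ within $\delta$ using ${\rm poly}(D)/\delta$ queries, with failure probability at most $e^{-D^2}$. The optimizer adds the noise itself.

The posterior mean has the form $\mu(x)=\sum_ic_iy_i$, with $\sum_ic_i^2\le{\rm Var}\,\mu(x)\le1$. For a list of $m$ points, finite precision thus changes it by at most

$$\delta\sqrt m.\tag{A2}$$

## Appendix B: Proof of Lemma 1

**Step 1: Gaussian averages of a power.** Let $\zeta\sim N(0,I_D)$, $0<a\le D/2-1$ and $\omega\ne0$. We claim that

$$|\omega|^{2a}\,\mathbb E|\omega+\sqrt s\,\zeta|^{-2a}\le\Big(1+\frac{s(D-2a-2)}{|\omega|^2}\Big)^{-a}.\tag{B1}$$

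Insert $|y|^{-2a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-t|y|^2}dt$, average over $\zeta$, and substitute $u=t/(1+2st)$. This gives

$$\mathbb E|\omega+\sqrt s\,\zeta|^{-2a}=\frac1{\Gamma(a)}\int_0^{1/2s}u^{a-1}(1-2su)^{D/2-a-1}e^{-u|\omega|^2}du.$$

Now (B1) follows from $1-2su\le e^{-2su}$.

**Step 2: A weight that almost commutes with the bump.** Put $\beta=1-1/\ell$. Let $W$ be the Fourier multiplier on $L^2(\mathbb R^D,dz)$ with symbol

$$W(\omega)=\min\{\max\{|\omega|^2/D,\,1\},\,J\}^{\beta D/4}.$$

Both $W$ and $W^{-1}$ are bounded. Let $K_x$ denote multiplication by $\kappa(x-z)$. We claim that

$$\|WK_xW^{-1}-K_x\|\le4T^{-2}.\tag{B2}$$

By averaging, it suffices to treat multiplication by $e^{-s|x-z|^2/2}$ for one $s\ge1/\ell$. In Fourier space, the operator in (B2) then has a kernel of modulus

$$\varphi_s(\omega-\omega')\,|W(\omega)/W(\omega')-1|,$$

where $\varphi_s$ is the $N(0,sI)$ density. This vanishes unless $\omega$ or $\omega'$ lies in $\Omega=\{|\omega|^2\le JD\}$. Moreover,

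$$|W(\omega)/W(\omega')-1|\le1+(|\omega|/|\omega'|)^{\beta D/2}.$$

So the modulus is bounded by a sum of four kernels. Each has the form

$$\varphi_s(\omega-\omega')(|\omega|/|\omega'|)^{\vartheta D/2},\qquad\vartheta\in\{0,\beta\},$$

restricted either to $\omega\in\Omega$ or to $\omega'\in\Omega$.

Apply the Schur test with the function $|\omega|^{-D/2}$. Before restriction, integration over $\omega'$ multiplies this function by the left side of (B1) with $2a=(1+\vartheta)D/2$. Integration over $\omega$ does the same at $\omega'$, with $2a=(1-\vartheta)D/2$.

In all cases $a\ge D/4\ell$ and $D-2a-2\ge D/3\ell$. Both factors are therefore at most $1$ everywhere. On $\Omega$ they are at most

$$\Big(1+\frac1{3J\ell^2}\Big)^{-D/4\ell}\le e^{-D/(24J\ell^3)}=T^{-4}.$$

Each restricted kernel thus has norm at most $(1\cdot T^{-4})^{1/2}$, which proves (B2).

**Step 3: Progress per query.** Defer all measurements. Let $\psi_t(z)$ be the state after $t$ queries to $f_0+\lambda\kappa(\cdot-z)$ and the operations that follow them. Put $\Psi_t(z)=e^{-|z|^2/2}\psi_t(z)$. Since $\psi_0$ is constant and $W(\omega)^2\le e^{|\omega|^2/2}$,

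$$\|W\Psi_0\|^2\le(2\pi)^{D/2}.$$

Operations independent of $z$, including the phases due to $f_0$, preserve $\|W\Psi_t\|$. The rest of a query is $e^{i\lambda X}$, where $X=\sum_x|x\rangle\langle x|\otimes A\otimes K_x$ is self-adjoint.

By (B2), $WXW^{-1}=X+E$ with $\|E\|\le4T^{-2}$. Hence

$$\|We^{i\lambda X}W^{-1}\|=\|e^{i\lambda(X+E)}\|\le e^{\lambda\|E\|}\le e^{4/T}.$$

It follows that $\|W\Psi_T\|^2\le C^D$.

**Step 4: The final measurement.** Split any vector-valued $\Phi\in L^2$ into its frequencies outside and inside $\Omega$. Bound the first part in $L^2$, and the second pointwise by Cauchy–Schwarz. This gives

$$\int_Q\|\Phi(z)\|^2dz\le2\Big(J^{-\beta D/2}+{\rm vol}(Q)\int_\Omega W^{-2}\Big)\|W\Phi\|^2.$$

Since $J\le D$, we have $J^{(1-\beta)D/2}\le e^{D/2}$. Polar coordinates give

$$\int_\Omega W^{-2}\le\int_\Omega(|\omega|^2/D)^{-\beta D/2}d\omega\le5^D\ell\,J^{(1-\beta)D/2}\le C^D.$$

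Also ${\rm vol}(Q)\le J^{-D/2}$, so the prefactor is at most $C^DJ^{-D/2}$.

Take $\Phi=\Pi_Q\Psi_T$, where $\Pi_Q$ projects the angle register onto $Q$. These projections commute with $W$ and sum to the identity. Summing over $Q$ gives

$$\sum_Q\int_Qe^{-|z|^2}\|\Pi_Q\psi_T(z)\|^2dz\le C^DJ^{-D/2}.$$

Finally, $|z|^2\le L^2D$ on the domain. ∎

## Appendix C: Proof of Theorem 1

**Theorem 1 (Formal).** Under Assumption 1, there is $C=C(\nu,l_0)$ such that the following hold as $p\to\infty$, uniformly in $T\ge3$. Put $\Lambda=\min\{p,\log T\}$.

(a) Every optimizer with $T$ phase queries satisfies, whp,
$$f(\hat{\boldsymbol\theta})\le\sqrt{2p(\log\Lambda+C\log\log p)}.$$

(b) If $\log\Lambda\ge C\log\log p$, a classical optimizer with at most $T$ phase queries at predetermined points satisfies, whp,
$$f(\hat{\boldsymbol\theta})\ge\sqrt{2p(\log\Lambda-C\log\log p)}.$$

The informal statement follows from Lemma 3(d). When the condition in (b) fails, the claimed ratio is $o(1)$, and any fixed output attains it.

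### 1. Outline of the Proof Procedure

For (a), we use Lemma 1 to bound an exponential moment of the value found. For (b), we apply Lemma 4 on a single subcube.

### 2. Proof Details

*Proof of (a).* We may raise $T$ to at least $D$, since this changes $\log\Lambda$ by at most $\log\ell$. If $J<1$ in Lemma 1, then $\log\Lambda\ge\ell-O(\log\ell)$, and Lemma 3(d) suffices. Assume $J\ge1$, so that $\Lambda=\log T$.

Write $f=f_-+f_+$, where $f_+$ contains the scales $s\ge1/\ell$ and has covariance $\kappa$. The field $f_-$ is dominated and has variance $O(D^{-1/2})$. By Lemma 3(a), whp $|f_-|\le2\gamma$ everywhere.

Let $Z$ be uniform in the cell containing $\hat x$. Then whp $f(\hat x)\le f_+(Z)+3\gamma$.

Tilting the Gaussian law by $e^{\lambda f_+(z)}$ shifts $f$ by $\lambda\kappa(\cdot-z)$. With $Q$ ranging over cells and $0\le\lambda\le D$, Lemma 1 gives

$$\mathbb Ee^{\lambda f_+(Z)}=\frac{e^{\lambda^2\kappa(0)/2}}{{\rm vol}(Q)}\,\mathbb E\sum_Q\int_Q\Pr\nolimits_{f+\lambda\kappa(\cdot-z)}(\hat x\in Q)\,dz\le e^{\lambda^2/2+H},$$

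where $H=\frac D2\log\log T+CD\log\ell$.

Take $\lambda=\sqrt{2H+2D}=O(\sqrt{D\ell})$. Markov's inequality gives $\Pr(f_+(Z)>\lambda)\le e^{-D}$. Since $(\lambda+3\gamma)^2=2H+O(D)$, this proves (a). ∎

*Proof of (b).* By choosing the constant in the theorem large, we may assume that $\Lambda$ exceeds a sufficiently large fixed power of $\ell$. Put $d=\lfloor\Lambda/\ell^2\rfloor$ and $r^2=d\,\ell^{-3/\nu}$. Fix a dyadic cube with diameter in $(r/2,r]$.

Apply Lemma 4 to its grid points. Here $V=\Theta(\ell^{-3})$, and the list has at most $(D+1)^d{\rm poly}(D)$ points. By (A2), computing the posterior mean within $1$ costs at most $(D+1)^{2d}{\rm poly}(D)\le e^\Lambda\le T$ phase queries.

By a union bound, whp the computed mean differs from $f$ by $O(\sqrt{VD\ell})\le\gamma$ at all these grid points. Output its maximizer. Lemma 3(b), Lemma 3(c) and Borell–TIS give, whp,

$$f(\hat x)\ge\sqrt{D(\log\Lambda-C'\log\ell)}-O(\gamma).$$

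The last term changes the square by $O(D)$, which is absorbed by enlarging the constant. ∎

**Remark 1.** Theorem 1 also holds for $T$ evaluations with the Gaussian noise of Ref. [1], provided $M\le{\rm poly}(T)$. For (b), add noise to obtain observations.

For (a), assume $T\ge D$. Prepare a Gaussian pointer with position variance $1/4M$ and momentum variance $M$. Applying $e^{-if(x)\hat P}$, with $\hat P$ the momentum, and measuring position produces one evaluation. Truncating $\hat P$ at magnitude $\lceil T\sqrt M\rceil$ changes the state by $O(e^{-T^2/4})$. The truncated operation is a product of $\lceil T\sqrt M\rceil$ phase queries. The total is ${\rm poly}(T)$ queries, which changes $\log\log T$ by $O(1)$.

## Appendix D: Proof of Lemma 2

By (1), the spectral measure of $f$ has density

$$\hat k(\omega)=\frac{\Gamma(\nu+D/2)}{\Gamma(\nu)(2\pi)^{D/2}}\,(1+|\omega|^2/2)^{-\nu-D/2}.$$

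Let $\Sigma_D=2\pi^{D/2}/\Gamma(D/2)$ be the area of the unit sphere. Since $(1+2/D)^{\nu+D/2}$ is bounded,

$$\hat k(\omega)\ge cD^\nu\Sigma_D^{-1}|\omega|^{-D-2\nu}\qquad(|\omega|\ge\sqrt D).\tag{D1}$$

As $\hat k$ is radially decreasing, (D1) also gives $\hat k(\omega)\ge C^{-D}$ for $|\omega|\le\sqrt D$.

Fix a smooth $\chi_0\ge0$, supported in $[-1,1]$, with $\|\chi_0\|_2=1$. Put $\chi=\chi_0^{\otimes D}$ and define

$$h(x)=\int t^{-D/2}\chi\big(O(x-y)/t\big)\,\mathcal W(dy,dt,dO).$$

Here $\mathcal W$ is white noise with intensity $2\nu c_0t^{2\nu-1}\,dy\,dt\,dO$, where $y\in\mathbb R^D$, $0<t\le b$, and $dO$ is Haar probability measure on the orthogonal group. The claims about the variance, the sign of the covariance and the range follow directly.

Let $\xi$ have density $|\hat\chi|^2$, for the unitary Fourier transform. Its coordinates are independent copies of a variable with all moments finite, so $\mathbb E|\xi|^{2\nu}\le CD^\nu$. The spectral measure of $h$ is

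$$\int_0^b2\nu c_0t^{2\nu-1}\,{\rm Law}(O\xi/t)\,dt.$$

Extending the integral to all $t>0$ gives a larger rotation-invariant measure. Its mass outside radius $y$ is $c_0y^{-2\nu}\mathbb E|\xi|^{2\nu}$, so its density is

$$2\nu c_0\,\mathbb E|\xi|^{2\nu}\,\Sigma_D^{-1}|\omega|^{-D-2\nu}.$$

For small $c_0$, this lies below the bound (D1).

For $|\omega|\le\sqrt D$, use instead $|\hat\chi|^2\le1$. This bounds the spectral density of $h$ by $c_0b^{D+2\nu}$, which is at most $\hat k(\omega)$ if $b_0$ is small.

The difference of the two spectral densities is therefore nonnegative, and it defines $g$. Both fields have increments bounded in $L^2$ by those of $f$, so both have continuous versions. ∎

## Appendix E: Proof of Theorem 2

**Theorem 2 (Formal).** Suppose Assumption 1 holds, fix $\epsilon>0$, and put $N=(\log p/\log\log p)^{p/\nu}$. There is $C=C(\nu,l_0,\epsilon)$ such that the following hold as $p\to\infty$, uniformly in $q\in[0,1]$ and $T\ge1$.

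(a) Every optimizer with $T$ local queries at dephasing rate $q$ satisfies
$$\Pr\big(r_T\le\sqrt{p/\log p}\big)\le o(1)+C^p\,T\min\{T,1/q\}/N.$$

(b) Some optimizer with at most $C^p(\sqrt N+qN)$ phase queries at dephasing rate $q$ has error at most $\epsilon$ whp.

We have $\log N=(1+o(1))(p/\nu)\log\log p$ and $\log\log p_*=(1+o(1))\log\log\log T$. For fixed $\delta>0$ and $p,T\to\infty$, part (b) therefore fits within $T$ queries when $p\le(1-\delta)p_*$. The bound in (a) tends to zero when $p\ge(1+\delta)p_*$.

### 1. Outline of the Proof Procedure

Lemma 5 counts high peaks to within a factor $C^D$, which is more precise than Lemma 3 allows. Lemma 6 is the hybrid bound with dephasing. Together with Lemma 2, they give (a). For (b), Lemmas 4 and 5 locate the maximizer roughly within its block, and Lemma 7 bounds the cost of refining this location.

### 2. Proof Details

*Patches* are the dyadic cubes with diameter in $[\ell^2,2\ell^2)$. Their number satisfies $n_{\rm P}\le e^{D\ell/2}$. Two patches are *far* if their distance is at least $\ell^2$, and *near* otherwise. By volume, each patch is near at most $C^D$ patches, itself included. For a patch $P$, put $\tau(u)=\Pr(\sup_Pf>u)$.

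**Lemma 5.**

(a) Let $X,Y$ be jointly Gaussian, each distributed as $f$ on a patch, with all cross-covariances at most $D^{-3}$. For $0\le u\le D$,
$$\Pr(\sup X>u,\ \sup Y>u)\le5\tau(u)^2.$$

(b) For $\Delta\ge0$, we have $n_{\rm P}\,\tau(F-\Delta)\le C^De^{2\Delta\sqrt{D\ell}}$.

*Proof.* We start from an observation of Refs. [19]. Take finitely many standard Gaussian variables $X_i$ with correlations $\rho_{ij}<1$ for $i\ne j$. The density of their maximum at $u$ is the standard normal density times

$$\sum_i\Pr\big(X_j-\rho_{ij}X_i\le(1-\rho_{ij})u\ \text{ for all }j\ne i\big).$$

This factor is nondecreasing in $u$. Passing to a limit of finite sets, the ratio of $\tau(u)$ to the standard normal tail is nondecreasing. The normal hazard rate on $(-\infty,u]$ is at most $u+1$ for $u\ge0$. Hence

$$\tau(u-y)\le e^{(u+1)y}\tau(u)\qquad(u,y\ge0).\tag{E1}$$

For (a), let $\sigma=D^{-3/2}$, let $\zeta,\zeta'$ be independent standard normals, and let $Y'$ be an independent copy of $Y$. Compare $(X+\sigma\zeta,Y+\sigma\zeta')$ with $(X+\sigma\zeta,Y'+\sigma\zeta)$. Corresponding components have the same law, and the second pair has larger cross-covariances. Slepian's inequality and inclusion–exclusion show that both suprema are more likely to exceed $u$ in the second pair. Using (E1),

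$$\tfrac14\Pr(\sup X>u,\sup Y>u)\le\mathbb E\,\tau(u-\sigma\zeta)^2\le\tau(u)^2\,\mathbb Ee^{2(u+1)\sigma|\zeta|}\le\tfrac54\tau(u)^2.$$

For (b), let $Z$ count the patches with supremum above $F+3$. Part (a) and (A1) give $\mathbb EZ^2\le C^D\mathbb EZ+5(\mathbb EZ)^2$. Borell–TIS gives $\Pr(Z>0)<1/10$. Since $(\mathbb EZ)^2\le\Pr(Z>0)\,\mathbb EZ^2$, we obtain $n_{\rm P}\tau(F+3)=\mathbb EZ\le C^D$. Now apply (E1) and Lemma 3(d). ∎

**Lemma 6.** Suppose the local queries for $f$ and $f'$ agree at all points outside a set $B$. In the run on $f'$, sum the probabilities that the angle register lies in $B$ over the $T$ queries and the output. Call this sum $m(f',B)$. At dephasing rate $q$,

$$\Pr\nolimits_f(\hat x\in B)\le34\min\{T,1/q\}\,m(f',B).$$

*Proof.* Write $m=m(f',B)$, and let $\Pi$ project onto angles in $B$. Purify the optimizer and the noise. Replacing the queries one at a time [9] bounds $\sqrt{\Pr_f(\hat x\in B)}$ by twice the sum of the square roots of the $T+1$ terms of $m$. Cauchy–Schwarz gives the bound $4(T+1)m\le8Tm$.

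For the other bound, let $q>0$. Keep only the branch in which the environment has never recorded a point of $B$. Dephasing commutes with the query, and on this branch it acts by a map $V$ with $V^\dagger V=I-q\Pi$.

Let $u_t,v_t$ be the unnormalized states of this branch for $f,f'$ before query $t$, where $t=T+1$ denotes the output. Put $d_t=u_t-v_t$ and $y_t=\|\Pi v_t\|$. Then $d_1=0$ and $\sum_ty_t^2\le m$. Both queries commute with $\Pi$ and agree on its kernel, so

$$\|d_{t+1}\|^2\le\|(I-\Pi)d_t\|^2+(1-q)(\|\Pi d_t\|+2y_t)^2\le\|d_t\|^2-\tfrac q2\|\Pi d_t\|^2+\tfrac8qy_t^2.$$

The last step uses $(a+b)^2\le(1+q/2)a^2+(1+2/q)b^2$. Summing over $t$ gives

$$\|d_{T+1}\|^2+\tfrac q2\sum_{t\le T}\|\Pi d_t\|^2\le8m/q.$$

In the run on $f$, the discarded branches have total probability $q\sum_{t\le T}\|\Pi u_t\|^2$. Since $\|\Pi u_t\|^2\le2\|\Pi d_t\|^2+2y_t^2$,

$$\Pr\nolimits_f(\hat x\in B)\le\|\Pi u_{T+1}\|^2+q\sum_{t\le T}\|\Pi u_t\|^2\le32m/q+2m.\qquad∎$$

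**Lemma 7.** For $0<r\le1$, let $m(\Delta,r)$ be the largest size of an $r$-separated subset of $\{x\in\mathcal X:f(x)\ge\max_{\mathcal X}f-\Delta\}$. For every $t>0$,

$$\mathbb E\sqrt{\log m(\Delta,r)}\le C\big(\Delta r^{-\nu}/t+t\sqrt{D\ell}\big).$$

*Proof.* We perturb the field, as is usual in the study of multiple near-maxima [20]. Let $h$ be the part of $f$ with scales above $r^{-2}$, and let $h'$ be an independent copy. Their variance is $\Theta(r^{2\nu})$. Their increments over distance at least $r$ have $L^2$ norm at least $cr^\nu$.

Take all maxima over $\mathcal X$. Sudakov–Fernique, applied conditionally on $f$, gives

$$\mathbb E\max(f+th')\ge\mathbb E\max f-\Delta+ctr^\nu\,\mathbb E\sqrt{\log m(\Delta,r)}.$$

On the other hand, $f+th'$ has the law of $f+(\sqrt{1+t^2}-1)h$. The left side is therefore at most $\mathbb E\max f+Ct^2r^\nu\sqrt{D\ell}$. ∎

#### Proof of Theorem 2(a)

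Let $K$ be a large constant, and let $b$ be the smallest dyadic side length with $v:=c_0b^{2\nu}\ge K\log\ell/\ell$. Partition the domain into *blocks* $B_j$ of side $b$. Their number is $n_{\rm B}=e^{O(D)}N$, and $n_{\rm B}\le\ell^{D/\nu}$.

Write $f=g+h$ as in Lemma 2. Put $u=F-2\gamma$, and define

$$E_j=\{\sup\nolimits_{B_j}f>u\},\qquad w_j=\Pr(E_j\mid g).$$

Define $w_P$ for patches in the same way. By Lemma 3(d), and since $\sqrt{p/\log p}\le\gamma$, it suffices to bound $\Pr(f(\hat x)>u)$.

**Step 1: The field $g$ does not reveal the block.** Let $f'=g+h'$, with $h'$ an independent copy of $h$. Then

$$\mathbb E[w_Pw_{P'}]=\Pr(\sup\nolimits_Pf>u,\ \sup\nolimits_{P'}f'>u).$$

The cross-covariance of $f$ and $f'$ is the covariance of $g$, which is at most $\min\{k,1-v\}$. For far patches, Lemma 5 gives $\mathbb E[w_Pw_{P'}]\le C^D/n_{\rm P}^2$.

For near patches, use Lemma 3(a). Outside an event of probability $2e^{-D\ell^2/2}$, the event above forces $(f(x)+f'(x'))/2>u-\gamma$ at one of $e^{O(D\log\ell)}$ pairs of cell centers. Each such average has variance at most $1-v/2$. Also $(u-\gamma)^2\ge D\ell-CD\log\ell$. Hence

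$$\mathbb E[w_Pw_{P'}]\le\exp\Big(-\frac{D\ell}2-\frac{vD\ell}4+CD\log\ell\Big)\le\frac1{n_{\rm P}n_{\rm B}}.$$

The constant in the exponent does not depend on $K$, so the last inequality holds once $K$ is large.

Since $w_j\le\sum_{P\subset B_j}w_P$, the two bounds give $\mathbb Ew_j^2\le C_1^D/n_{\rm B}^2$ for some constant $C_1$. With $\bar w=(2C_1)^D/n_{\rm B}$, we obtain

$$\sum_j\Pr(E_j,\ w_j>\bar w)\le\sum_j\mathbb Ew_j^2/\bar w\le2^{-D}.\tag{E2}$$

**Step 2: Resampling one block.** Form $h^{(j)}$ by resampling the white noise at positions within $b\sqrt D$ of $B_j$, and put $f^{(j)}=g+h^{(j)}$. Let $B_j^+$ be the closed $2b\sqrt D$-neighborhood of $B_j$. Lemma 2 gives three facts:

- The field $f^{(j)}$ has the same law as $f$.
- The fields $f^{(j)}$ and $f$ coincide on the open complement of $B_j^+$.
- The restriction of $h$ to $B_j$ is independent of $(g,h^{(j)})$.

The third fact implies $\Pr(E_j\mid g,h^{(j)})=w_j$. Apply Lemma 6 to $f$ and $f^{(j)}$, and then condition on $(g,h^{(j)})$. This gives

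$$\Pr(E_j,\ w_j\le\bar w,\ \hat x\in B_j)\le34\min\{T,1/q\}\,\bar w\;\mathbb E\,m(f,B_j^+).$$

By volume, each point belongs to at most $C^D$ of the sets $B_j^+$. Thus $\sum_jm(f,B_j^+)\le C^D(T+1)$. Summing over $j$ and adding (E2) proves (a). ∎

#### Proof of Theorem 2(b)

Let $\eta\in(0,1)$ be a small constant. Now let $b$ be the largest dyadic side length with $b^{2\nu}\le\eta^2\log\ell/\ell$. There are again $n_{\rm B}=e^{O(D)}N$ blocks of side $b$.

Let $x^*$ maximize $f$ on $\mathcal X$. By Lemma 3, whp $f(x^*)\ge\max f-\epsilon/4$ and $f(x^*)\ge F-\gamma$.

Every use of Lemma 4 below has $d=D$ and $V\ge1/{\rm poly}(D)$, so it needs at most $C^D$ observations. Fix in advance all lists that might be used, with independent noise for each. By (A2), $C^D$ phase queries compute any one of the resulting posterior mean functions within $e^{-D}$.

**Step 1: A rough location.** Apply Lemma 4 separately to the grid points of each block. Let $\mu$ be the posterior mean, defined block by block. Within a block, $f-\mu$ is independent of $\mu$ and has variance at most $C\eta^2\log\ell/\ell$.

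The process

$$f+(f-\mu)/\eta=\mu+(1+1/\eta)(f-\mu)$$

is therefore dominated, and its variance is at most $1+C\log\ell/\ell$. By Lemma 3, its maximum is whp at most $F+C\gamma\log\ell$. Evaluating it at $x^*$ shows that $f(x^*)-\mu(x^*)\le C\eta\gamma\log\ell$. Thus whp

$$\mu(x^*)>F-\Delta+1,\qquad\Delta=C_2\eta\gamma\log\ell,$$

with $C_2$ independent of $\eta$.

Call a patch *high* if $\mu>F-\Delta$ at one of its grid points. Consider two far patches in the same block, and condition on that block's observations. By Chebyshev's inequality, with probability at least $1/2$ we have $f\ge\mu-1$ at the maximizer of $\mu$ in each of the two patches. Lemma 5(a) then bounds the probability that both are high by $10\tau(F-\Delta-1)^2$.

There are at most $n_{\rm P}^2/n_{\rm B}$ such pairs. By Lemma 5(b), the probability that some pair is high is at most

$$C^D\ell^{4C_2\eta D}/n_{\rm B}.$$

This tends to zero for small $\eta$, because $n_{\rm B}=\ell^{(1+o(1))D/2\nu}$.

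In the block of $x^*$, let $\tilde x$ maximize the computed posterior mean. Both $\tilde x$ and $x^*$ lie in high patches. Hence whp $|\tilde x-x^*|\le5\ell^2$.

**Step 2: Refinement.** We use successive elimination, as in Ref. [21]. Put

$$r_i=5\ell^2D^{-i/4},\qquad\epsilon_i=(r_i/\sqrt D)^\nu\sqrt D\,\ell,$$

and let $\mathcal A_0$ consist of the grid points within $r_0$ of $\tilde x$. Round $i=0,1,\dots$ has three steps.

1. Choose a maximal $r_i$-separated subset of $\mathcal A_i$. If it has more than $3^D$ points, stop and return an arbitrary point.
2. Apply Lemma 4 on the grid ball of radius $r_i$ around each chosen point. Estimate $f$ at each point of $\mathcal A_i$ from one ball that contains it.
3. Let $\mathcal A_{i+1}$ consist of the points of $\mathcal A_i$ whose estimates are within $2\epsilon_i$ of the largest.

After the first round with $\epsilon_i\le\epsilon/16$, return any point of $\mathcal A_{i+1}$. There are $O(1)$ rounds, so this costs at most $C^D$ queries from any starting point.

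In round $i$, the posterior standard deviations are $O((r_i/\sqrt D)^\nu)$. A union bound over all grid balls, points and rounds shows that whp every possible estimate in round $i$ has error at most $\epsilon_i$. If we start in the block of $x^*$, then $x^*$ is never eliminated. Every point of $\mathcal A_{i+1}$ then has value at least $f(x^*)-4\epsilon_i$.

The size limit holds in round $0$ by volume. For later rounds, Lemma 7 with $t=D^{-\nu/8}$ gives

$$\mathbb E\sqrt{\log m(4\epsilon_i,r_{i+1})}\le CD^{1/2-\nu/8}\ell=o(\sqrt D).$$

So whp the limit is never exceeded, and the returned point has error at most $\epsilon/2$.

**Step 3: Search over blocks.** Fix $f$ and the pre-drawn noise so that all the events above hold. Let $\mathcal R$ choose a block uniformly, run Steps 1 and 2 from it, and estimate the returned point's value within $\epsilon/16$. It makes at most $C_3^D$ queries. With probability at least $1/2n_{\rm B}$, its estimate is at least $\max f-9\epsilon/16$.

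If an event has probability $\sin^2\phi$ under $\mathcal R$, amplitude amplification [11] with an odd number $j$ of calls to $\mathcal R$ or its inverse gives it probability $\sin^2(j\phi)$. The conditional distribution on the event is unchanged. Put

$$G=\max\Big\{1,\ \min\Big\{\sqrt{n_{\rm B}},\ \frac1{2qC_3^D}\Big\}\Big\}.$$

For every threshold $y\in\frac\epsilon{16}\mathbb Z\cap[-D,D]$ and every power $j\le G$ of $3$, amplify the event that the estimate is at least $y$. Repeat each run $D\lceil n_{\rm B}/G^2\rceil$ times.

If $G>1$, each run suffers no dephasing with probability at least $1/2$. If $G=1$, run $\mathcal R$ with all intermediate results measured. The angle register is then classical, and dephasing has no effect.

Consider the largest threshold $y\le\max f-9\epsilon/16$, with corresponding angle $\phi\in(0,\pi/2]$. The largest permitted $j$ with $j\phi\le\pi/2$ satisfies $j\phi\ge\min\{G\phi/3,\pi/6\}$. A run with this $j$ therefore meets the threshold, unaffected by noise, with probability at least $cG^2/n_{\rm B}$. Given that it does, its estimate is inaccurate with probability at most $2n_{\rm B}e^{-D^2}$. So whp some run returns a point with error at most $11\epsilon/16$.

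Finally, re-estimate all returned points within $\epsilon/16$ using classical angles, and output the best. Whp its error is at most $13\epsilon/16$. The total number of queries is at most

$${\rm poly}(D)\,C_3^D\,n_{\rm B}/G\le C^D(\sqrt N+qN).\qquad∎$$
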